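# Clipped Spectra and Orthogonal Minterms: The Nuclear Norm Subspace Loss with and without Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A nuclear norm loss of Moreira et al. (2025) trains representations in which logical propositions are subspaces. Its known guarantee describes the global minimizers for a single batch, under restrictions on the labels, the dimension and the hyperparameters. We remove these restrictions: the minimizers are always clipped spectral embeddings of the labels, and every local minimizer is global. We then treat the expected mini-batch loss, whose batches need not share a minimizer. When each batch meets the original condition on the hyperparameters, a semidefinite system decides exactly whether the minimizers are orthogonal minterm frames. As a consequence, sufficiently large batches of two minterms make up to $2^c-1$ minterms of $c$ labels exactly orthogonal, whereas a single batch can do so for at most $c$.

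## 1 INTRODUCTION

This paper determines which representations a nuclear norm loss selects, both on a whole dataset and on mini-batches. Let $Y\in\mathbb R^{c\times n}$ hold the labels of $n$ samples and $X\in\mathbb R^{d\times n}$ their representations, treated as free variables. For binary labels, the distinct columns of $Y$ are called *minterms*. If different minterms are represented along orthogonal directions, every Boolean query on the labels is answered by an orthogonal projection.

To obtain this geometry, Moreira et al. (2025) introduced the loss

$$l(X)=\left\|\begin{bmatrix}Y\\X\end{bmatrix}\right\|_*-\alpha\|X\|_*+\beta\|X\|_2^2. \tag{1}$$

Their main result, Theorem 3.3 of that paper, assumes that $Y$ has rank $c$, that $d\ge c$, that $\alpha,\beta\in(0,1)$, and that

$$\alpha^2\ge 1-4\beta^2\mu_c^2/c^2, \tag{2}$$

where $\mu_c$ is the smallest singular value of $Y$. It concludes that the global minimizers are the matrices $tUV_Y^\top$. Here $t$ is an explicit scale, $U$ has orthonormal columns, and $V_Y$ holds the right singular vectors of $Y$.

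That theorem leaves open what happens when (2) fails, and whether the nonconvex loss has other local minimizers. It also cannot account for more than $c$ orthogonal minterms, because its minimizers have rank $c$. Yet the retrieval experiment of the same paper uses 25 minterms of 5 labels. That experiment is trained on mini-batches, and the batched loss is left unanalyzed.

We show that batching can raise the rank of the optimum from the number of labels to the number of minterms. Our contributions are the following.

1. We find the minimizers of (1) for every $Y\ne0$, $d\ge1$, $\alpha\in(0,1)$ and $\beta>0$, and prove that all local minimizers are global. This replaces (2) by a necessary and sufficient condition (Section 3.2).
2. We extend the characterization to the expected mini-batch loss. We give an exact criterion for orthogonal minterm frames to be optimal, together with uniqueness and a global stability bound (Section 4.2).
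3. We show that any family of nonzero minterms becomes exactly orthogonal when each batch holds two minterms with $b\ge24/\beta^2$ samples each (Section 4.3). The constant 24 cannot be replaced by an arbitrarily small one (Section 5.2).

## 2 RELATED WORK

**Rank-Based Losses.** The loss (1) is related to OLÉ (Lezama et al., 2018), MMCR (Yerxa et al., 2023) and MCR² (Yu et al., 2020). For the smooth, regularized MCR² objective, Wang et al. (2024) classify the critical points, and Wang et al. (2026) prove local error bounds. Those results do not cover (1). To our knowledge, the theorem of Moreira et al. is the strongest earlier result on this loss.

**Geometry under Mini-Batches.** Kini et al. (2023) characterize the batchings for which an orthogonal frame is the unique optimum of the supervised contrastive loss with nonnegative features. Our co-occurrence assumption is of the same kind as theirs. In their setting one frame minimizes all batches at once, while ours have conflicting minimizers in general. Cho et al. (2023) compare mini-batch and full-batch contrastive optima. Ma et al. (2026) study multi-label geometry under cross-entropy.

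**Matrix Analysis.** We use three known ideas. The alignment step in Theorem 3.5 adapts the local Lidskii theorem of Massey et al. (2016) to real, singular matrices. Lemma 3.1 integrates the log-determinant convexity of Diggavi and Cover (2001, Lemma II.3), a device also used for trace powers by Fang (2026). Lemma 3.4 lifts a path of Gram matrices to a path of factors, in the manner of Burer and Monteiro (2005). We prove the versions we need.

## 3 MINIMIZERS OF THE NUCLEAR NORM LOSS

### 3.1 A Gram Matrix Formulation

Throughout, $\alpha\in(0,1)$, $\beta>0$ and

$$\kappa=\alpha/\sqrt{1-\alpha^2},\qquad\text{so that}\qquad 1+\kappa^{-2}=\alpha^{-2}.$$

We write $\mathrm{St}_q(\mathbb R^d)$ for the $d\times q$ matrices with orthonormal columns. For positive semidefinite matrices, set

$$\nu(G)=\operatorname{Tr}G^{1/2},\qquad f(A,G)=\nu(A+G)-\alpha\nu(G)+\beta\lambda_{\max}(G).$$

Then $l(X)=f(Y^\top Y,X^\top X)$. For a random batch $B\subseteq[n]$, the expected loss is

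$$L(X)=\mathcal L(X^\top X),\qquad \mathcal L(G)=\mathbb E\,f(Y_B^\top Y_B,\,G_B). \tag{3}$$

A subscript set selects columns of $X$ or $Y$, and a principal submatrix of a symmetric matrix. Taking $B=[n]$ gives $L=l$.

The function $f(A,\cdot)$ is not convex. Given a candidate minimizer $G^*\preceq\kappa^2A$, our approach is to subtract and add $\nu(\kappa^{-2}G^*+G)$. This splits $f$ into a convex part and a part that increases along every segment leaving $G^*$. Both properties survive averaging over batches. Table 1 summarizes the outcome.

**Table 1:** Minimizers for $r=\operatorname{rank}Y$ and $m$ minterms.

| Setting | Minimizers | Rank |
|---|---|---|
| One batch, $d\ge r=c$, condition (2) (Moreira et al.) | $tUV_Y^\top$ | $c$ |
| One batch, no restriction (Theorem 3.5) | $U\operatorname{diag}(\min\{t,\kappa\mu_i\})V^\top$ | $\min\{d,r\}$ |
| Pairs of minterms, $d\ge m$, $\beta^2b\ge24$ (Corollary 4.4) | One orthogonal direction per minterm | $m$ |

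### 3.2 Guarantees for a Single Batch

We begin with the two parts of the splitting. All proofs are in Appendix A.

**Lemma 3.1 (Convex part).** *Let $A\succeq A'\succeq0$. Then $\psi(G)=\nu(A+G)-\nu(A'+G)$ is convex on $G\succeq0$. If $P$ is an orthogonal projection with $PAP=A$, then $\psi(G)\ge\psi(PGP)$.*

We measure the discrepancy between Gram matrices by

$$\rho(G,G^*)=\frac{\|G^{1/2}-(G^*)^{1/2}\|_F^2}{\max\{\|G\|_2,\|G^*\|_2\}^{1/2}},\qquad \rho(0,0)=0.$$

**Lemma 3.2 (Radial part).** *Fix $G^*\succeq0$ and let $h(G)=\nu(\kappa^{-2}G^*+G)-\alpha\nu(G)$. For every $G\succeq0$ other than $G^*$, the function $\theta\mapsto h((1-\theta)G^*+\theta G)$ is strictly increasing on $[0,1]$, and*

$$h(G)-h(G^*)\ge\tfrac12\alpha(1-\alpha^2)\,\rho(G,G^*).$$

*If $G^*\succ0$, then $\nabla h(G^*)=0$.*

**Definition 3.3 (Center).** A matrix $G^*\succeq0$ is a *center* of $\mathcal L$ if, for every $G\succeq0$ other than $G^*$, the function $\theta\mapsto\mathcal L((1-\theta)G^*+\theta G)$ is strictly increasing on $[0,1]$, and

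$$\mathcal L(G)-\mathcal L(G^*)\ge\tfrac12\alpha(1-\alpha^2)\,\mathbb E\,\rho(G_B,G_B^*). \tag{4}$$

Thus the sublevel sets are star-shaped around a center, and a nearly optimal loss forces a nearly optimal geometry.

**Lemma 3.4 (Centers and minimizers).** *Suppose that $X^*\in\mathbb R^{d\times n}$ and that $X^{*\top}X^*$ is a center. Then the minimizers of $L$ are exactly the matrices $UX^*$ with $U\in O(d)$. A local minimizer $X$ is global whenever the rows of $X$ and $X^*$ together span a space of dimension at most $d$. In particular, this holds when $d\ge n$.*

We can now solve the single-batch problem in full.

**Theorem 3.5.** *Let $Y$ have rank $r\ge1$ and nonzero singular values $\mu_1\ge\dots\ge\mu_r$. Let $d\ge1$ and $q=\min\{d,r\}$. Let $t>0$ be the unique solution of*

$$\sum_{i=1}^q\max\Big\{0,\ \alpha-\frac{t}{\sqrt{\mu_i^2+t^2}}\Big\}=2\beta t, \tag{5}$$

*and put $\sigma_i^*=\min\{t,\kappa\mu_i\}$.*

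*(a) The local minimizers and the global minimizers of $l$ form the same set, namely*

$$\big\{U\operatorname{diag}(\sigma^*)V^\top:\ U\in\mathrm{St}_q(\mathbb R^d),\ V\in\mathrm{St}_q(\mathbb R^n),\ Y^\top YV=V\operatorname{diag}(\mu_1^2,\dots,\mu_q^2)\big\}. \tag{6}$$

*(b) If $d\ge r$, then at every other point $l$ has a negative directional derivative in some direction.*

*(c) If $d\ge r$, the Gram matrix of the minimizers is a center.*

**Corollary 3.6 (Exact threshold).** *The minimizers have the form $tUV^\top$ if and only if*

$$\beta\ \ge\ \beta_0:=\frac{\sqrt{1-\alpha^2}}{2\mu_q}\sum_{i=1}^q\Bigg(1-\frac{\mu_q}{\sqrt{\alpha^2\mu_q^2+(1-\alpha^2)\mu_i^2}}\Bigg). \tag{7}$$

**Comparison with the Earlier Condition.** For $q=c$, condition (2) reads $\beta\ge c\sqrt{1-\alpha^2}/(2\mu_c)$. This is (7) with every summand replaced by 1, so (2) is never sharp. For fixed $Y$ and $\alpha\to1$, the bound in (2) has order $(1-\alpha)^{1/2}$, whereas $\beta_0=O((1-\alpha)^{3/2})$. For balanced disjoint classes, $\beta_0=0$.

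## 4 MORE MINTERMS THAN LABELS

### 4.1 Minterm Samplers

Let $z_1,\dots,z_m\in\{0,1\}^c$ be the distinct columns of $Y$, assumed nonzero. Let $N_i\subseteq[n]$ index the samples with minterm $z_i$. Fix integers $k\ge2$ and $b_i$ with $2\le b_i\le|N_i|$.

A *minterm sampler* draws a $k$-element set $S\subseteq[m]$ with probability $\pi_S$. Independently, for each $i\in[m]$, it draws a uniform $b_i$-element set $B_i\subseteq N_i$. The batch is $B=\bigcup_{i\in S}B_i$. From now on, $S$ ranges over the sets with $\pi_S>0$. Write $p_i=\Pr(i\in S)$ and $p_{ii'}=\Pr(i,i'\in S)$. We assume throughout that

- any two minterms co-occur, that is, $p_{ii'}>0$;
- the minterms within each $S$ are linearly independent.

The batches described by Moreira et al. have $k=c$ independent minterms and equal $b_i$.

Define the $m\times m$ matrix $C$ and the number $\mu>0$ by

$$C_{ii'}=\sqrt{b_ib_{i'}}\,\langle z_i,z_{i'}\rangle,\qquad \mu^2=\min_S\lambda_{\min}(C_S).$$

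Thus $\mu$ is the smallest nonzero singular value of any $Y_B$.

Call $X$ *collapsed* if its columns $x_j$ are constant on each $N_i$. Its Gram matrix then has the form $G(\Gamma)$ for an $m\times m$ matrix $\Gamma\succeq0$, where

$$G(\Gamma)_{jj'}=\Gamma_{ii'}/\sqrt{b_ib_{i'}}\qquad(j\in N_i,\ j'\in N_{i'}).$$

Its loss is $F(\Gamma):=\mathbb E\,f(C_S,\Gamma_S)$. An *orthogonal frame of scale* $s>0$ is a collapsed $X$ with $\Gamma=s^2I$. Equivalently, $x_j=s\,u_i/\sqrt{b_i}$ for $j\in N_i$, with $u_1,\dots,u_m$ orthonormal.

The single-batch theorem cannot be applied batch by batch. The scale it prescribes depends on the spectrum of $C_S$, so two batches may demand different norms for the same sample.

### 4.2 Guarantees for Mini-Batches

The splitting of Section 3 turns a first-order condition into a global one.

**Proposition 4.1 (Local to global).** *Let $\Gamma\succeq0$ satisfy $0\prec\Gamma_S\preceq\kappa^2C_S$ for all $S$. Suppose that the directional derivative $F'(\Gamma;\Gamma'-\Gamma)$ is nonnegative for all $\Gamma'\succeq0$. Then $G(\Gamma)$ is a center of $\mathcal L$.*

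For $s\ge0$, let

$$\Lambda_S(s)=\alpha I-s\,(C_S+s^2I)^{-1/2}.$$

The function $\mathbb E\operatorname{Tr}\Lambda_S(s)$ decreases from the value $\alpha k$ at $s=0$. Hence there is a unique $\tau$ with

$$\mathbb E\operatorname{Tr}\Lambda_S(\tau)=2\beta\tau,\qquad\text{and}\qquad 0<\tau<\frac{\alpha k}{2\beta}. \tag{8}$$

Put $\Lambda_S=\Lambda_S(\tau)$. For a matrix $M$ indexed by $S$, let $M^\uparrow$ be its extension by zeros to an $m\times m$ matrix.

**Theorem 4.2.** *For a minterm sampler, the following hold.*

*(a) For every $d$, minimizers of $L$ exist and are collapsed.*

*(b) Let $d\ge m$ and $\omega=\max\{\min_S\pi_S,\ \min_ip_i/k\}$. If $\alpha^2\ge1-4\omega\beta^2\mu^2/k^2$, then the minimizer is unique up to $O(d)$, and its Gram matrix is a center.*

*(c) Let $d\ge m$ and suppose that $\tau\le\kappa\mu$, which holds whenever $\alpha^2\ge1-4\beta^2\mu^2/k^2$. The following are equivalent.*

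- *(i) Some minimizer of $L$ is an orthogonal frame.*
- *(ii) There are matrices $W_S$, indexed by $S$, with*

$$W_S\succeq0,\qquad \operatorname{Tr}W_S=2\beta\tau,\qquad \mathbb E\,W_S^\uparrow=\mathbb E\,\Lambda_S^\uparrow. \tag{9}$$

- *(iii) The minimizers of $L$ are exactly the orthogonal frames of scale $\tau$, and $G(\tau^2I)$ is a center.*

*The implication from (i) to (ii) does not need $\tau\le\kappa\mu$.*

For $k=c$, the condition on $\alpha$ in (c) is precisely (2), imposed on each batch. With only one batch, $W_S=\Lambda_S$ solves (9). In general, (9) asks whether the batches can even out their traces through the entries they share.

Under (b) or (iii), Lemma 3.4 shows that a local minimizer is global if it is collapsed, if its rank is at most $d-m$, or if $d\ge n$.

### 4.3 The Full Boolean Lattice

The system (9) has an explicit solution when the batches overlap enough. Let

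$$\eta=\frac{k-1}{k}\max_{i\ne i'}\frac{p_ip_{i'}}{p_{ii'}},\qquad \Delta=\frac1k\Big(\max_S\operatorname{Tr}\Lambda_S-\min_S\operatorname{Tr}\Lambda_S\Big).$$

**Corollary 4.3 (Explicit condition).** *Let $d\ge m$. Statement (iii) of Theorem 4.2 holds if*

$$(1+\eta)\Delta\le\min_S\lambda_{\min}(\Lambda_S). \tag{10}$$

*In particular, it holds for every $\alpha\in(0,1)$ if $2\beta\mu\ge(2+\eta)k$.*

When all $b_i=b$, the number $\mu$ is proportional to $\sqrt b$. So every admissible law of $S$ yields exact orthogonality once $\beta^2b$ is large. For pairs, the bound depends on neither $c$ nor $m$.

**Corollary 4.4 (Arbitrary minterms).** *Take any $m$ distinct nonzero minterms, with $2\le m\le2^c-1$, and let $d\ge m$. Let $S$ be a uniform pair and let all $b_i=b$. If $\beta^2b\ge24$, then for every $\alpha\in(0,1)$ the minimizers of $L$ are exactly the orthogonal frames of scale $\tau$, and their Gram matrix is a center.*

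As in Moreira et al., assign the projection $P_J=\sum_{i\in J}u_iu_i^\top$ to the proposition $\bigvee_{i\in J}z_i$. At an orthogonal frame, $P_Jx_j=x_j$ if sample $j$ satisfies the proposition, and $P_Jx_j=0$ otherwise. These projections form a Boolean lattice with $m$ atoms. By Theorem 3.5, no choice of $\alpha$, $\beta$ and $d$ achieves this with a single batch when $m>c$. One could instead re-encode each minterm as a separate class. Corollary 4.4 shows that the batched loss produces the lattice from the original $c$ labels.

## 5 EXAMPLES

### 5.1 Standard Classification

Moreira et al. train with batches of size 512, so $\mu_c^2\le512/c$. Table 2 shows that (2) fails for all of their reported classification settings.

**Table 2:** Reported hyperparameters and condition (2).

| Dataset | $\alpha$ | $\beta$ used | (2) requires |
|---|---|---|---|
| MNIST, FashionMNIST | 0.997 | 0.05 | $\beta>0.054$ |
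| CIFAR-10 | 0.999 | 0.01 | $\beta>0.031$ |
| CIFAR-100 | 0.999 | 0.01 | $\beta>0.98$ |

Our results cover these settings. For disjoint classes with $b_i=b$, we have $C_S=bI$, so $\Delta=0$ and $\Lambda_S=(2\beta\tau/k)I\succ0$. Thus (10) holds for all $\alpha$ and $\beta$, even if a batch contains only some of the classes.

### 5.2 A Sampler without Orthogonality

Linear independence within batches and co-occurrence do not suffice on their own.

**Proposition 5.1.** *Take all seven nonzero minterms of three labels, with uniform pairs, $b_i=b$ and $d\ge7$. If $\alpha\ge0.995$ and $\beta^2b\le10^{-6}$, then no minimizer of $L$ makes all pairs of distinct minterms orthogonal.*

Hence the requirement $b\ge24/\beta^2$ in Corollary 4.4 is optimal up to the constant.

## 6 CONCLUSION

On a single batch, the loss (1) has no spurious local minimizers, and its minimizers clip the scaled spectrum of the labels at an explicit level. On mini-batches, it can represent exponentially many minterms along orthogonal directions. Under the original condition on the hyperparameters, the system (9) decides whether an orthogonal frame is optimal. When it is, the frame is the unique optimum up to rotation and satisfies the stability bound (4).

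**Limitations and Future Work.** Like the theorem they extend, our results treat the representations as free variables. We describe minimizers and the landscape, but do not prove convergence of SGD. For mini-batches with $d<n$, we exclude spurious local minimizers only in the cases listed after Theorem 4.2. Batches with linearly dependent minterms are not covered by Section 4. Finally, the bound $2\beta\mu\ge(2+\eta)k$ does not reach the small $\beta$ of the CelebA experiment of Moreira et al. That case calls for checking $\tau\le\kappa\mu$ and (9) numerically, which we have not done.

## A Proofs

### A.1 Proof of Lemma 3.1

For $x\ge0$ we have $\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+x/s)\,s^{-1/2}\,ds$. Therefore

$$\psi(G)=\frac1{2\pi}\int_0^\infty\big[\log\det(sI+A+G)-\log\det(sI+A'+G)\big]\,s^{-1/2}\,ds.$$

Let $K=(sI+A+G)^{-1}$ and $K'=(sI+A'+G)^{-1}$, so that $0\prec K\preceq K'$. The second derivative of the bracket in a symmetric direction $H$ is $\operatorname{Tr}(K'HK'H)-\operatorname{Tr}(KHKH)$. This is nonnegative, because

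$$\operatorname{Tr}(KHKH)\le\operatorname{Tr}(K'HKH)\le\operatorname{Tr}(K'HK'H).$$

Hence $\psi$ is convex.

Let $Q=I-P$ and $J=P-Q$. Both $A$ and $A'$ are supported on the range of $P$, so $\psi(JGJ)=\psi(G)$. Averaging $G$ and $JGJ$ gives $\psi(G)\ge\psi(PGP+QGQ)$. The block $QGQ$ contributes $\nu(QGQ)$ to both terms of $\psi$, so the right side equals $\psi(PGP)$. ∎

### A.2 Proof of Lemma 3.2

If $K\succeq K'\succeq0$ and $K\ne0$, the ordered eigenvalues satisfy $\lambda_i(K)\ge\lambda_i(K')$. Consequently

$$\nu(K)-\nu(K')\ge\frac{\operatorname{Tr}(K-K')}{2\|K\|_2^{1/2}}. \tag{11}$$

Let $G_\theta=(1-\theta)G^*+\theta G$ and $g(\theta)=\nu(G_\theta)$. With $R=G^{1/2}$ and $R^*=(G^*)^{1/2}$, expansion gives

$$G_\theta=\big((1-\theta)R^*+\theta R\big)^2+\theta(1-\theta)(R-R^*)^2.$$

Apply (11) with $K=G_\theta$ and with $K'$ the first square. Since $\nu(K')=(1-\theta)g(0)+\theta g(1)$, we obtain

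$$g(\theta)-(1-\theta)g(0)-\theta g(1)\ge\tfrac12\theta(1-\theta)\,\rho(G,G^*). \tag{12}$$

This holds for every pair of positive semidefinite matrices. So $\nu$ is strictly concave, and so is $g$. On $(0,1)$ the range of $G_\theta$ is constant, and hence $g$ is smooth there.

The identity $1+\kappa^{-2}=\alpha^{-2}$ gives $\kappa^{-2}G^*+G_\theta=\alpha^{-2}G_{\alpha^2\theta}$. Thus

$$h(G_\theta)=\alpha^{-1}g(\alpha^2\theta)-\alpha g(\theta).$$

This function is continuous on $[0,1]$, and its derivative on $(0,1)$ is $\alpha\,[g'(\alpha^2\theta)-g'(\theta)]>0$. Moreover,

$$h(G)-h(G^*)=\alpha^{-1}\big[g(\alpha^2)-(1-\alpha^2)g(0)-\alpha^2g(1)\big],$$

so (12) at $\theta=\alpha^2$ gives the stated bound. Finally, if $G^*\succ0$, then

$$\nabla h(G^*)=\tfrac12(\alpha^{-2}G^*)^{-1/2}-\tfrac\alpha2(G^*)^{-1/2}=0.\qquad∎$$

### A.3 Proof of Lemma 3.4

A center $G^*$ is the unique minimizer of $\mathcal L$. Two matrices in $\mathbb R^{d\times n}$ have the same Gram matrix exactly when they differ by a left factor in $O(d)$. This proves the first claim.

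For the second, suppose that $G=X^\top X\ne G^*$, and let $\mathcal V$ be the sum of the two row spaces. Since $\dim\mathcal V\le d$, we can write $X=UG^{1/2}$ with $U$ isometric on $\mathcal V$. The path $X_\theta=U((1-\theta)G^*+\theta G)^{1/2}$ is continuous, ends at $X_1=X$, and has Gram matrix $(1-\theta)G^*+\theta G$. Hence $L(X_\theta)<L(X)$ for all $\theta<1$, and $X$ is not a local minimizer. ∎

### A.4 Proof of Theorem 3.5(a), (b) and Corollary 3.6

The loss is a difference of convex functions, so it is locally Lipschitz and directionally differentiable. Call $X$ *stationary* if all its directional derivatives are nonnegative. Local minimizers are stationary. Let $X$ be stationary, and put $A=Y^\top Y$ and $G=X^\top X$.

*Step 1: $A$ and $G$ commute.* Work on the range of $A+G$, which contains the ranges of both matrices. There $T=(A+G)^{-1/2}$ is defined. For a skew-symmetric $\Omega$ supported on this range, the curve $Xe^{-s\Omega}$ has constant singular values. The derivative of $l$ along it at $s=0$ is

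$$\tfrac12\operatorname{Tr}\big(T(\Omega G-G\Omega)\big)=\tfrac12\operatorname{Tr}\big(\Omega(GT-TG)\big).$$

By stationarity, this vanishes for all $\Omega$. Since $GT-TG$ is skew-symmetric, it is zero. So $G$ commutes with $A+G$, and hence with $A$.

Choose an orthonormal basis with $Av_i=\mu_i^2v_i$ and $Gv_i=\sigma_i^2v_i$, where $\sigma_i\ge0$ and $\mu_i=0$ for $i>r$. Then $X=\sum_{\sigma_i>0}\sigma_iu_iv_i^\top$ with orthonormal $u_i$, and

$$l(X)=\sum_{i=1}^n\varphi_i(\sigma_i)+\beta\max_i\sigma_i^2,\qquad \varphi_i(s)=\sqrt{\mu_i^2+s^2}-\alpha s. \tag{13}$$

If $\sigma_i>0$ for some $i>r$, decreasing it lowers the loss at rate at least $1-\alpha$. So $\sigma_i=0$ for $i>r$.

*Step 2: at a local minimizer the two spectra are ordered alike.* Suppose that $\mu_i>\mu_j$ and $\sigma_i<\sigma_j$. Rotate the rows of $X$ by an angle $\theta$ in the plane of $v_i,v_j$. This changes only the corresponding $2\times2$ block $K$ of $A+G$. The trace of $K$ is constant, and

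$$\det K=(\mu_i^2+\sigma_i^2)(\mu_j^2+\sigma_j^2)+(\mu_i^2-\mu_j^2)(\sigma_i^2-\sigma_j^2)\sin^2\theta.$$

Since $\nu(K)^2=\operatorname{Tr}K+2\sqrt{\det K}$, the loss strictly decreases for small $\theta\ne0$. At a local minimizer we may therefore reorder indices with equal $\mu_i$ so that $\sigma_1\ge\dots\ge\sigma_n$. As $\operatorname{rank}X\le d$, it follows that $\sigma_i=0$ for $i>d$.

*Step 3: the singular values.* Suppose that $X$ is a local minimizer, or that $X$ is stationary and $d\ge r$. In both cases $\sigma_i=0$ for $i>q$. Complete the $u_i$ to an orthonormal family $u_1,\dots,u_q$. With these vectors fixed, (13) is a convex function of $\sigma\in[0,\infty)^q$. By stationarity, $\sigma$ minimizes it.

For $i\le q$, the function $\varphi_i$ is strictly convex with minimum at $\kappa\mu_i$. So under a bound $\sigma_i\le s$, the unique best choice is $\sigma_i=\min\{s,\kappa\mu_i\}$. It remains to minimize

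$$\chi(s)=\sum_{i\le q}\varphi_i(\min\{s,\kappa\mu_i\})+\beta s^2,\qquad \chi'(s)=2\beta s-\sum_{i\le q}\max\Big\{0,\alpha-\frac{s}{\sqrt{\mu_i^2+s^2}}\Big\}.$$

The derivative increases strictly from $-\alpha q$ to $+\infty$. Its unique zero is the solution $t$ of (5). Hence $\sigma=\sigma^*$, and $X$ belongs to (6).

*Conclusion.* A global minimizer exists because $l(X)\ge(1-\alpha)\|X\|_*$, and it belongs to (6). By (13), all members of (6) have the same loss. So all of them are global minimizers, which proves (a) and (b). Part (c) is proved in Section A.5.

For the corollary, (5) forces $t<\kappa\mu_1$, so $\sigma_1^*=t$. All the $\sigma_i^*$ are therefore equal exactly when $t\le\kappa\mu_q$, that is, when $\chi'(\kappa\mu_q)\ge0$. This inequality rearranges to (7). ∎

### A.5 Proof of Proposition 4.1 and Theorem 3.5(c)

Let $E\in\mathbb R^{n\times m}$ be the random matrix with columns $\mathbf 1_{B_i}/\sqrt{b_i}$. Let $E_B$ be its submatrix with rows in $B$ and columns in $S$. It has orthonormal columns, so $P=E_BE_B^\top$ is an orthogonal projection. For $G\succeq0$, put $\bar G=E^\top GE$. The matrix $\bar G$ is positive semidefinite and **independent of $S$**, and

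$$Y_B^\top Y_B=E_BC_SE_B^\top,\qquad G(\Gamma)_B=E_B\Gamma_SE_B^\top,\qquad PG_BP=E_B\bar G_SE_B^\top. \tag{14}$$

Let $G^*=G(\Gamma)$, and split $\mathcal L=\Psi+\mathcal R$ with

$$\Psi(G)=\mathbb E\big[\nu(Y_B^\top Y_B+G_B)-\nu(\kappa^{-2}G_B^*+G_B)+\beta\lambda_{\max}(G_B)\big],$$

$$\mathcal R(G)=\mathbb E\big[\nu(\kappa^{-2}G_B^*+G_B)-\alpha\nu(G_B)\big].$$

By the hypothesis and (14), $\kappa^{-2}G_B^*\preceq Y_B^\top Y_B$. So $\Psi$ is convex by Lemma 3.1. We claim that $G^*$ minimizes $\Psi$.

First consider collapsed matrices, and let

$$\Psi_0(\Gamma')=\Psi(G(\Gamma'))=\mathbb E\big[\nu(C_S+\Gamma'_S)-\nu(\kappa^{-2}\Gamma_S+\Gamma'_S)+\beta\lambda_{\max}(\Gamma'_S)\big].$$

Since every $\Gamma_S\succ0$, Lemma 3.2 shows that $F-\Psi_0$ has zero gradient at $\Gamma$. Thus $\Psi_0'(\Gamma;\Gamma'-\Gamma)\ge0$ for all $\Gamma'\succeq0$. By convexity, $\Gamma$ minimizes $\Psi_0$.

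Now let $G\succeq0$ be arbitrary. Replacing $G_B$ by $PG_BP$ does not increase the bracket in $\Psi$, by Lemma 3.1 and $\lambda_{\max}(PG_BP)\le\lambda_{\max}(G_B)$. Using (14) and the independence of $\bar G$ and $S$, we get

$$\Psi(G)\ge\mathbb E\,\Psi_0(\bar G)\ge\Psi_0(\Gamma)=\Psi(G^*).$$

This proves the claim. Being convex, $\Psi$ is nondecreasing along every segment leaving $G^*$.

Any two samples lie in a common batch with positive probability. So $G\ne G^*$ implies $G_B\ne G_B^*$ for some batch. By Lemma 3.2, $\mathcal R$ increases strictly along the segment from $G^*$ to $G$, and its total increase is at least the right side of (4). Hence $G^*$ is a center.

For Theorem 3.5(c), take $V$ as in (6) and repeat this argument with the deterministic choices

$$B=[n],\quad S=[r],\quad E=V,\quad C=\operatorname{diag}(\mu_i^2),\quad G(\Gamma')=V\Gamma'V^\top,\quad \Gamma=\operatorname{diag}(\sigma^*)^2.$$

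The identities (14) hold, and $0\prec\Gamma\preceq\kappa^2C$. Since $d\ge r$, each $G(\Gamma')$ is the Gram matrix of some $X\in\mathbb R^{d\times n}$. By part (a), $\Gamma$ therefore minimizes $F$, which supplies the first-order hypothesis. ∎

### A.6 Proof of Theorem 4.2

**(a)** Minimizers exist because $L(X)\ge(1-\alpha)\mathbb E\|X_B\|_*$ and every sample occurs in some batch. Write

$$f(A,G)=[\nu(A+G)-\nu(G)]+(1-\alpha)\nu(G)+\beta\lambda_{\max}(G).$$

Apply Lemma 3.1 with $A'=0$ to the bracket. With $G=X^\top X$ and the notation of (14), this gives

$$L(X)\ge\mathbb E\,F(\bar G)+(1-\alpha)\,\mathbb E\big[\|X_B\|_*-\|X_BP\|_*\big].$$

Each $\bar G$ has rank at most $d$. So $F(\bar G)$ is the loss of a collapsed matrix in $\mathbb R^{d\times n}$, and $F(\bar G)\ge\min L$. The last bracket is nonnegative, so at a minimizer it vanishes for every batch. Inequality (11), with $K=X_BX_B^\top$ and $K'=X_BPX_B^\top$, then gives $X_B=X_BP$. Thus the columns of $X$ are constant on each $B_i$ with $i\in S$. Since $b_i\ge2$, they are constant on each $N_i$.

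For $d\ge m$, the minimizers of $L$ therefore correspond to the minimizers of $F$ over all $\Gamma\succeq0$.

**(b)** Let $\Gamma$ minimize $F$. We first show, for any $\alpha$ and $\beta$, that every $\Gamma_S\succ0$. Replace $\Gamma$ by $\Gamma+\varepsilon I$. Since $C_S\succ0$, the terms $\nu(C_S+\Gamma_S)$ and $\lambda_{\max}(\Gamma_S)$ grow by $O(\varepsilon)$. No term $\nu(\Gamma_S)$ decreases, and it grows by at least $\sqrt\varepsilon$ if $\Gamma_S$ is singular. A singular $\Gamma_S$ would thus contradict minimality.

Next, the derivative of $s\mapsto F(s^2\Gamma)$ vanishes at $s=1$, and $\nu(C_S+s^2\Gamma_S)$ is nondecreasing in $s$. Hence

$$2\beta\,\mathbb E\lambda_{\max}(\Gamma_S)\le\alpha\,\mathbb E\,\nu(\Gamma_S)\le\alpha k\,\big(\mathbb E\lambda_{\max}(\Gamma_S)\big)^{1/2}.$$

So $\mathbb E\lambda_{\max}(\Gamma_S)\le a^2$, where $a=\alpha k/(2\beta)$. This implies both $\pi_S\lambda_{\max}(\Gamma_S)\le a^2$ and $p_i\Gamma_{ii}\le a^2$. Together with $\lambda_{\max}(\Gamma_S)\le\operatorname{Tr}\Gamma_S$, these give $\lambda_{\max}(\Gamma_S)\le a^2/\omega$ for every $S$.

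The hypothesis of (b) is equivalent to $a^2/\omega\le\kappa^2\mu^2$. Thus $\Gamma_S\preceq\kappa^2C_S$, and Proposition 4.1 and Lemma 3.4 apply.

**(c)** The inequality $\alpha^2\ge1-4\beta^2\mu^2/k^2$ is equivalent to $a\le\kappa\mu$. By (8), it implies $\tau\le\kappa\mu$.

For $s>0$ and symmetric $H$, differentiation gives

$$2s\,F'(s^2I;H)=2\beta s\,\mathbb E\lambda_{\max}(H_S)-\big\langle\mathbb E\,\Lambda_S(s)^\uparrow,H\big\rangle. \tag{15}$$

The set $\{\mathbb E\,W_S^\uparrow:\ W_S\succeq0,\ \operatorname{Tr}W_S=2\beta\tau\}$ is compact and convex. Its support function is $H\mapsto2\beta\tau\,\mathbb E\lambda_{\max}(H_S)$. By separation, (ii) is therefore equivalent to

$$F'(\tau^2I;H)\ge0\quad\text{for all symmetric }H. \tag{16}$$

Assume (i), with a frame of scale $s$. Since $s^2I$ is interior to the positive semidefinite cone, (15) is nonnegative for all $H$. Taking $H=\pm I$ gives $s=\tau$. So (16) holds, and with it (ii).

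Assume (ii). From $\tau\le\kappa\mu$ we have $\tau^2I\preceq\kappa^2C_S$ for all $S$. By (16), Proposition 4.1 applies to $\Gamma=\tau^2I$, and Lemma 3.4 gives (iii). Clearly (iii) implies (i). ∎

### A.7 Proof of Corollaries 4.3 and 4.4

Condition (10) gives $\Lambda_S\succeq0$ for all $S$, which is equivalent to $\tau\le\kappa\mu$. It remains to solve (9). Let

$$\delta_S=(\operatorname{Tr}\Lambda_S-2\beta\tau)/k,\qquad a_i=\mathbb E[\delta_S\mid i\in S].$$

By (8), $\mathbb E\delta_S=0$. It follows that $\delta_S\le\Delta$, that $|a_i-a_{i'}|\le\Delta$, and that $\sum_ip_ia_i=k\,\mathbb E\delta_S=0$. Define a diagonal matrix $D_S$ by

$$(D_S)_{ii}=\delta_S-\frac1k\sum_{i'\in S\setminus\{i\}}\frac{p_ip_{i'}}{p_{ii'}}(a_i-a_{i'}),\qquad i\in S.$$

The summands are antisymmetric in $i,i'$, so $\operatorname{Tr}D_S=k\delta_S$. Since $\sum_{i'}p_{i'}=k$, we also have

$$(\mathbb E\,D_S^\uparrow)_{ii}=p_ia_i-\frac{p_i}{k}\sum_{i'}p_{i'}(a_i-a_{i'})=0.$$

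Finally, $D_S\preceq(1+\eta)\Delta I\preceq\Lambda_S$ by (10). Hence $W_S=\Lambda_S-D_S$ solves (9).

All eigenvalues of all the $\Lambda_S$ lie in $[\alpha-\tau/\mu,\ \alpha]$, so $\Delta\le\tau/\mu$. Thus (10) holds if $(2+\eta)\tau\le\alpha\mu$. By (8), this follows from $2\beta\mu\ge(2+\eta)k$. This proves Corollary 4.3.

For uniform pairs, $p_i=2/m$ and $p_{ii'}=2/(m(m-1))$, so $\eta=(m-1)/m<1$. Let $z,z'$ be distinct nonzero binary vectors. The rows of $[z\ z']$ include at least two of the patterns $(1,0)$, $(0,1)$, $(1,1)$. Any two of these form a matrix whose smallest squared singular value is at least $(3-\sqrt5)/2$. So every pair is linearly independent, and $\mu^2\ge b(3-\sqrt5)/2$.

If $\beta^2b\ge24$, then $\beta^2\mu^2\ge12(3-\sqrt5)>9$. Hence $2\beta\mu>6>(2+\eta)k$, and Corollary 4.3 applies. ∎

### A.8 Proof of Proposition 5.1

Suppose that some minimizer makes distinct minterms orthogonal. By Section A.6, it is collapsed, and its matrix $\Gamma$ is diagonal, positive definite, and minimizes $F$.

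We first show that $\Gamma$ is scalar. Let $i$ index the minterm $111$, let $i'\ne i$, and suppose that $\Gamma_{ii}\ne\Gamma_{i'i'}$. Perturbing $\Gamma$ along $H=e_ie_{i'}^\top+e_{i'}e_i^\top$ affects only $S=\{i,i'\}$. The terms $\nu(\Gamma_S)$ and $\lambda_{\max}(\Gamma_S)$ have zero derivative along $H$. The derivative of $\nu(C_S+\Gamma_S)$ is the off-diagonal entry of $(C_S+\Gamma_S)^{-1/2}$. This entry is nonzero, because $C_{ii'}\ne0$ and the matrix is $2\times2$. That contradicts minimality.

So the minimizer is an orthogonal frame. By Theorem 4.2, the system (9) has a solution. We show that this is impossible.

Write $\Lambda_S(s)=\phi_s(C_S)$, where $\phi_s(x)=\alpha-s(x+s^2)^{-1/2}$ and $\phi_s(0)=\alpha-1$. Every pair has $\operatorname{Tr}C_S\le5b$, and $\mathbb E\operatorname{Tr}C_S=24b/7$. For $s^2\ge49b$ and $0\le x\le5b$, the inequality $(54/49)^{3/2}<7/6$ gives

$$\frac{3}{7s^2}<\phi_s'(x)=\frac{(1+x/s^2)^{-3/2}}{2s^2}\le\frac1{2s^2}. \tag{17}$$

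At $s=7\sqrt b$, the lower bound yields

$$\mathbb E\operatorname{Tr}\Lambda_S(s)\ge-2(1-\alpha)+\frac{72}{2401}>0.019>0.014\ge2\beta s.$$

Hence $\tau>7\sqrt b$, and (17) applies at $s=\tau$. Its upper bound gives

$$2\beta\tau=\mathbb E\operatorname{Tr}\Lambda_S\le\frac{12b}{7\tau^2}.$$

Now take $S=\{111,011\}$. The off-diagonal entry of $C_S$ is $2b$. The off-diagonal entry of $\Lambda_S$ is $2b$ times the divided difference of $\phi_\tau$ at the two eigenvalues of $C_S$. By (17), it exceeds $6b/(7\tau^2)\ge\beta\tau$.

No other set contains both minterms, so (9) forces $W_S$ to have this same off-diagonal entry. But a positive semidefinite $2\times2$ matrix of trace $2\beta\tau$ has off-diagonal entry at most $\beta\tau$. This is a contradiction. ∎
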